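\documentclass{article}
\usepackage[left=2.5cm,right=2.5cm,top=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tT}{\bm{\mathcal{T}}}
\newcommand{\tU}{\bm{\mathcal{U}}}
\newcommand{\tX}{\bm{\mathcal{X}}}
\newcommand{\tY}{\bm{\mathcal{Y}}}
\newcommand{\tZ}{\bm{\mathcal{Z}}}
\newcommand{\oA}{\mathcal{A}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\that}{\widehat{t}}

\title{A Short Proof of Implicit Regularization\\ for Tubal Tensor Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karnik, Veselovska, Iwen and Krahmer showed that gradient descent on an overparametrized tubal factorization, started from a small random point, recovers a tensor of low tubal rank from measurements with the restricted isometry property. We give a short, self-contained proof. Each gradient step is exactly a perturbed power iteration followed by a contraction from the right. Both operations preserve one inequality between vector norms, and this inequality replaces the moving signal--noise decomposition and all estimates of principal angles. The proof improves the error from $\alpha^{21/16}$ to nearly $\alpha^2$, where $\alpha$ is the initialization scale, and it improves the dependence on the condition number. The original statement needs one substantive correction: the restricted isometry constant must scale as $k^{-1/2}$ in the tube length $k$. We show by a counterexample that the theorem is false without this factor.
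\end{abstract}

\section{Introduction}

An overparametrized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Low-rank recovery is one of the few nonconvex problems in which this choice can be described rigorously. There, gradient descent from a small random point comes close to the low-rank solution, although the loss contains no penalty on the rank.

For matrices this was proved in \cite{li2018,stoger2021}. Karnik, Veselovska, Iwen and Krahmer \cite{karnik2024} extended it to third-order tensors under the tubal product of \cite{kilmer2011}. Their analysis of the trajectory takes sixteen lemmas and two long inductions, together with four matrix lemmas whose proofs are taken from \cite{stoger2021}. Here we analyze the same trajectory in five short lemmas. Beyond elementary linear algebra, the only result we quote is the standard tail bound for the extreme singular values of a Gaussian matrix.

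\paragraph{Related work:}
Li, Ma and Zhang \cite{li2018} split each iterate into a signal, which grows quickly, and a noise term, which grows slowly. St\"oger and Soltanolkotabi \cite{stoger2021} defined the splitting through a singular value decomposition that changes at every step. They treated random initializations of any width by comparing the first iterations with the power method. The tensor result of \cite{karnik2024} and its extension to noisy measurements by Liu et al.\ \cite{liu2026} both use this decomposition. From these papers we keep the division into stages, the comparison with the power method, and the idea of bounding the residual by its restriction to the true column space.

The most economical earlier framework we know is that of Wind \cite{wind2023} for asymmetric matrix sensing. It interpolates gradient descent by a perturbed gradient flow and also reaches an error exponent close to two. It retains the moving decomposition and the angle estimates. It also needs a well-aligned initialization, which in the Gaussian case means a width comparable to the dimension. We borrow two ideas from it: measurement and discretization errors are collected in one perturbation, and the measurement error is bounded by the residual plus a singular value tail.

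Our other tools have classical antecedents. Gradient flow for symmetric factorization is a Riccati equation, and it becomes linear when the solution is inverted or written as a quotient \cite{ye2021,min2025}. Identity \eqref{eq:key} and recursion \eqref{eq:srec} below are discrete, perturbed versions of these facts. Invariant cones are standard in hyperbolic dynamics \cite{katok1995}, and a similar estimate underlies the analysis of the noisy power method \cite{hardt2014}. Our counterexample exploits the slow decay of superfluous directions, a phenomenon studied in \cite{xiong2024}.

\paragraph{Our contribution:}
We prove the main theorem of \cite{karnik2024}, in the corrected form explained in Section~\ref{sec:main}, for the whole range of widths and initialization scales stated there. Two steps are new to our knowledge. The first is a cone condition with an additive slack, which controls noise and alignment together and holds from the first iteration on. The second is a weighted norm in which the residual contracts without any small-angle estimate. We also prove that our condition on the restricted isometry constant has the optimal order in the rank and the tube length.

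\paragraph{Organization:}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:main} states the results and compares them with \cite{karnik2024}. Section~\ref{sec:outline} describes the argument, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:notation}

Given $\tT\in\R^{p\times q\times k}$, apply the unnormalized discrete Fourier transform along the third mode, and call the resulting frontal slices $T^{(1)},\dots,T^{(k)}$. The plain letter
\[
T=\operatorname{blockdiag}(T^{(1)},\dots,T^{(k)})\in\C^{pk\times qk}
\]
will denote the corresponding matrix. Slices $j$ and $k+2-j$ (indices modulo $k$) are complex conjugates, and every family of slices with this symmetry comes from a real tensor. A slice paired with itself is real, and we call it self-conjugate.

Under this correspondence the tubal product $*$ becomes the matrix product, and the tubal transpose $\tT^\top$ becomes the conjugate transpose $T^*$. The space $S^{n\times n\times k}$ of symmetric tensors consists of those with $T=T^*$. The tubal rank is $\max_j\operatorname{rank}T^{(j)}$. We write $\|\tT\|=\|T\|$ for the spectral norm and $\smin(\tT)=\sigma_{k\min\{p,q\}}(T)$. Inner products and Frobenius norms are always those of the tensors, so that
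\[
\langle T_1,T_2\rangle=\tfrac1k\tr(T_1^*T_2),\qquad \|T\|_F^2=\tfrac1k\tr(T^*T).
\]
The symbol $\lesssim$ hides absolute constants only.

\section{Main Results}\label{sec:main}

\paragraph{Problem Formulation}
Let $\tX\in\R^{n\times r\times k}$ with $r\le n$ have finite condition number $\kappa=\|\tX\|/\smin(\tX)$. We observe $\oA(\tX*\tX^\top)$ for a fixed linear map $\oA:S^{n\times n\times k}\to\R^m$. This map satisfies $\mathrm{RIP}(p,\delta)$ if
\[
\bigl|\,\|\oA(\tZ)\|_2^2-\|\tZ\|_F^2\,\bigr|\le\delta\|\tZ\|_F^2
\]
for every symmetric $\tZ$ of tubal rank at most $p$. Gradient descent on $\frac14\|\oA(\tU*\tU^\top-\tX*\tX^\top)\|_2^2$ with step size $\mu>0$ is the iteration
\begin{equation}\label{eq:gd}
\tU_{t+1}=\tU_t+\mu\,(\oA^*\oA)\bigl(\tX*\tX^\top-\tU_t*\tU_t^\top\bigr)*\tU_t .
\end{equation}
The entries of $\tU_0\in\R^{n\times R\times k}$ are independent $\mathcal N(0,\alpha^2/R)$ variables. Throughout, $d=\min\{n,R\}$.

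\paragraph{Results}
Our main theorem has explicit constants, which we have not optimized.

\begin{thm}\label{thm:main}
Let $R\ge3r$, $0<\theta\le1$ and $c=1/30000$. Suppose that $\oA$ satisfies $\mathrm{RIP}(2r+1,\delta)$ and that
\[
\delta\le\frac{c\,\theta}{\kappa^2\sqrt{kr}},\qquad
\mu\le\frac{c\,\theta}{\kappa^2\|\tX\|^2},\qquad
\alpha\le\frac{\|\tX\|}{d\sqrt k}\Bigl(90\sqrt{n/d}\Bigr)^{-8\kappa^2}.
\]
Put
\[
a=3\sqrt{\frac{kn}{d}}\,\frac{\alpha}{\|\tX\|},\qquad
\that=68\left\lceil\frac{\ln(1/a)}{\mu\,\smin(\tX)^2}\right\rceil .
\]
Then, with probability at least $1-3ke^{-R/288}$,
\[
\frac{\|\tU_{\that}*\tU_{\that}^\top-\tX*\tX^\top\|_F}{\|\tX\|^2}\le 42\,\frac{d}{\sqrt r}\,a^{2-\theta}.
\]
\end{thm}

The choice $\theta=1/16$ gives the result in the form used in \cite{karnik2024}.

\begin{cor}\label{cor:source}
Let $n>r$, $R\ge3r$ and $C_2\ge90$, and let $\oA$ and $\mu$ be as in Theorem~\ref{thm:main} with $\theta=1/16$. Suppose that
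\[
\alpha\le\frac{\smin(\tX)}{\kappa^2d\sqrt k}\Bigl(C_2\kappa^2\sqrt{n/d}\Bigr)^{-16\kappa^2}.
\]
Then there is a deterministic time
\begin{equation}\label{eq:time}
t\lesssim\frac1{\mu\,\smin(\tX)^2}\ln_+\!\left(\frac{\kappa n}{d}\max\Bigl\{1,\frac{\kappa r}{k(d-r)}\Bigr\}\frac{\|\tX\|}{k\alpha}\right),
\end{equation}
where $\ln_+=\max\{\ln,0\}$, at which, with probability at least $1-3ke^{-R/288}$,
\begin{equation}\label{eq:error}
\frac{\|\tU_t*\tU_t^\top-\tX*\tX^\top\|_F}{\|\tX\|^2}\lesssim
k^{\frac{61}{32}}r^{\frac18}\kappa^{-\frac3{16}}(d-r)^{\frac38}\Bigl(C_2\kappa^2\sqrt{n/d}\Bigr)^{21\kappa^2}\Bigl(\frac{\alpha}{\|\tX\|}\Bigr)^{\frac{21}{16}}.
\end{equation}
If also $\alpha\le\|\tX\|/(k^4d^2)$, the maximum in \eqref{eq:time} may be replaced by a minimum.
\end{cor}

Theorem 3.1 of \cite{karnik2024} is printed with the hypothesis $\delta\le c\kappa^{-4}r^{-1/2}$, where $c$ is an absolute constant. Our hypothesis is weaker in $\kappa$, but it has the additional factor $k^{-1/2}$. The proof in \cite{karnik2024} needs this factor too. Its Appendix~F bounds the initial measurement error by $c\sqrt k\,\kappa^{-2}\smin(\tX)^2$ and then applies its Lemma~D.9, which requires such a bound without $\sqrt k$. The later paper \cite{liu2026} assumes $\delta\le c\kappa^{-4}(kr)^{-1/2}$. The next result shows that no proof can avoid the factor.

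\begin{prop}\label{prop:counter}
Let $kr\ge2$, $n=r+1$ and $R\ge n$. There are a tensor $\tX$ with $\|\tX\|=\kappa=1$ and a map $\oA$ satisfying the RIP of every rank with $\delta=(kr)^{-1/2}$ such that the following holds. For $\mu\le1/6$, almost every $\tU_0$ with $\|\tU_0\|\le1$, and all $t\ge0$,
\[
\|\tU_t*\tU_t^\top-\tX*\tX^\top\|\ge\frac{e^{-27n\mu^2t}}{1+\xi_0+8\mu t},
\]
where $\xi_0<\infty$ depends only on $\tU_0/\|\tU_0\|$.
\end{prop}

To see that this contradicts the printed statement, take $k\ge c^{-2}$ and $R=3r$, with $r$ large enough that the claimed success probability exceeds $1/2$. As $\alpha\to0$, that statement promises a squared error $O(\alpha^{21/16})$ at some time $t\le K_0\ln(1/\alpha)/\mu$, with $K_0\ge1$ independent of $\mu$ and $\alpha$. Fix any $\mu\le1/(54nK_0)$. The law of $\xi_0$ does not depend on $\alpha$. So, with probability tending to one, the squared error at all such times is at least a constant times $\alpha/\ln^2(1/\alpha)$.

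The remaining differences between Corollary~\ref{cor:source} and the printed statement concern apparent misprints.
\begin{itemize}
\item The printed statement gives no bound on $\mu$, has variance $\alpha^2/r$, and squares the Frobenius norm. Its proof requires $\mu\lesssim\kappa^{-2}\|\tX\|^{-2}$ (Lemma~D.8 there), uses variance $\alpha^2/R$, and bounds the unsquared norm. We follow the proof. The relative error in Theorem~\ref{thm:main} is below one, so squaring it only makes it smaller.
\item The printed iteration count has a minimum where \eqref{eq:time}, like the matrix theorem in \cite{stoger2021}, has a maximum. The minimum cannot hold for all admissible $\alpha$. Take $k=\kappa=\|\tX\|=1$, fix $r$, and let $n=R\to\infty$ with $\alpha$ of order $1/n$. It would then give error $O(n^{-15/16})$ after $O(1/\mu)$ steps, whereas $\|\tU_t\|\le ae^{2\mu t}\to0$ by Lemma~\ref{lem:cone}.
\item For $n=r$ the right side of \eqref{eq:error} is zero, so we exclude this case from the corollary. Theorem~\ref{thm:main} covers it.
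\end{itemize}

\section{Proof Outline}\label{sec:outline}

Let $M=XX^*$, and let the columns of $V$ be an orthonormal basis of the range of $M$. We first rewrite the gradient step, without approximation, as
\[
U_{t+1}=(I+\mu M+\mu F_t)\;U_t\;(I+\mu U_t^*U_t)^{-1},
\]
where the small matrix $F_t$ collects the measurement and discretization errors. We then follow the inequality
\[
\|(I-VV^*)U_tx\|\le\|V^*U_tx\|+q_t\|x\|\qquad\text{for all }x.
\]
It says that $U_t$ maps the unit ball to within $q_t$ of a fixed cone around the true column space. At $t=0$ it holds whenever $q_0\ge\|U_0\|$. Multiplying $U_t$ from the right by any contraction preserves it. The left factor pushes vectors into the cone, and increases $q_t$ by a factor of at most $1+2\mu\|F_t\|$. Hence $q_t$ stays small throughout both of the following stages.

\textit{(I) The spectral stage.} While $U_t$ is small, it follows the power method for $\oA^*\oA(M)$. Jensen's inequality and a Gaussian estimate show that the signal $s_t=\smin(V^*U_t)$ soon exceeds $q_t$. Nothing else is needed from this stage.

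\textit{(II) The convergence stage.} Once $s_t\ge q_t$, the quantity $s_t^{-2}$ obeys a linear recursion, which brings $s_t$ up to $\smin(\tX)/4$. After that, a weighted norm of $(M-U_tU_t^*)V$ contracts geometrically until it reaches a level proportional to $q_t^2$.

\paragraph{Comparison with earlier proofs}
The proofs in \cite{stoger2021,karnik2024,liu2026} split $U_t$ along the row space of $V^*U_t$. They must therefore control how this space turns at each step, how the turning feeds the noise, and the angle between the signal and the truth. The cone condition is quantified over all $x$, so none of these estimates is needed, and neither is any eigenvector perturbation theorem. The coupling between Fourier slices also requires no separate analysis, because we work with the whole block-diagonal matrix and use only the norm of the measurement error.

\section{Conclusion and Outlook}\label{sec:conclusion}

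The implicit bias of \eqref{eq:gd} toward low tubal rank follows from one factorization of the gradient step and one invariant inequality. For well-conditioned tensors, Theorem~\ref{thm:main} and Proposition~\ref{prop:counter} show that $(kr)^{-1/2}$ is the correct order of the restricted isometry constant. The counterexample is adversarial, so it does not rule out better guarantees for random measurements. We also do not know the optimal dependence on $\kappa$.

\appendix

\section{Outline of Appendices}

Appendix~\ref{app:notation} sets the parameters, and Appendix~\ref{app:cone} establishes the cone condition. The two stages are treated in Appendices~\ref{app:spectral} and~\ref{app:convergence} and combined in Appendix~\ref{app:main}. Two standard estimates, on restricted isometries and on Gaussian tensors, are proved in Appendices~\ref{app:rip} and~\ref{app:random}. Appendix~\ref{app:counter} contains the counterexample and is independent of the rest.

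\section{Additional Notation}\label{app:notation}

Dividing $\tX$, $\tU_t$ and $\alpha$ by $\|\tX\|$ and multiplying $\mu$ by $\|\tX\|^2$ preserves \eqref{eq:gd}. We may therefore assume $\|X\|=1$. Put
\[
\lambda=\kappa^{-2},\quad \eps=\frac{\theta\lambda}{1000},\quad \eta=\delta\sqrt{2kr},\quad h=45\sqrt{n/d},\quad
\tau=\Bigl\lceil\frac{\ln(1/a)}{\mu\lambda}\Bigr\rceil,\quad q_t=ae^{2\mu\eps t}.
\]
The hypotheses of Theorem~\ref{thm:main} give
\begin{equation}\label{eq:params}
\eta\le\eps/20,\qquad \mu\le\eps/30,\qquad a\le(2h)^{-7\kappa^2}/d .
\end{equation}
Since $\that=68\tau$ and $\mu\lambda\tau\le2\ln(1/a)$, we have $4\mu\eps\that\le\theta\ln(1/a)$. Therefore
\begin{equation}\label{eq:q}
q_t^2\le a^{2-\theta}\le a\le\min\{1/d,\ \lambda/100\}\qquad(0\le t\le\that).
\end{equation}
We will also use that $1+x\ge e^{2x/3}$ for $0\le x\le1$.

Let $M=XX^*$, $V=X(X^*X)^{-1/2}$, $\Pi=VV^*$ and $\Pi_\perp=I-\Pi$. Then $V^*V=I$, $V^*MV\succeq\lambda I$ and $\Pi_\perp M=0$. To each iterate we attach
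\begin{gather*}
S_t=V^*U_t,\qquad N_t=\Pi_\perp U_t,\qquad s_t=\sigma_{rk}(S_t),\qquad P_t=U_tU_t^*,\qquad \Delta_t=M-P_t,\\
D_t=\oA^*\oA(\Delta_t),\qquad E_t=D_t-\Delta_t,\qquad F_t=E_t+\mu D_tP_t .
\end{gather*}
Within a single step we drop the index $t$ and write $+$ for $t+1$. Thus \eqref{eq:gd} reads $U_+=(I+\mu D)U$.

\section{The Cone Condition}\label{app:cone}

Since $U(I+\mu U^*U)=(I+\mu P)U$ and $(I+\mu D)(I+\mu P)=I+\mu M+\mu F$, we have
\begin{equation}\label{eq:key}
U_+(I+\mu U^*U)=(I+\mu M+\mu F)\,U .
\end{equation}
For $x\in\C^{Rk}$ put $x_+=(I+\mu U^*U)x$. The map $x\mapsto x_+$ is a linear bijection with $\|x_+\|\ge\|x\|$. Applying \eqref{eq:key} to $x$ and multiplying by $V^*$ and by $\Pi_\perp$ gives
\begin{equation}\label{eq:two}
\|S_+x_+\|\ge(1+\mu\lambda)\|Sx\|-\mu\|F\|\|Ux\|,\qquad
\|N_+x_+\|\le\|Nx\|+\mu\|F\|\|Ux\|.
\end{equation}
We say that $U$ satisfies the \emph{cone condition with slack $q$} if
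\begin{equation}\label{eq:cone}
\|Nx\|\le\|Sx\|+q\|x\|\qquad\text{for all }x\in\C^{Rk}.
\end{equation}
The first lemma records what this condition says about the residual.

\begin{lem}\label{lem:static}
If \eqref{eq:cone} holds, then
\[
\max_j\sigma_{2r+1}(\Delta^{(j)})\le q^2,\qquad
\|E\|\le\eta\bigl(\|\Delta\|+\tfrac dr q^2\bigr),\qquad
\|\Delta\|\le4\|\Delta V\|+q^2 .
\]
\end{lem}

\begin{proof}
The kernel of $S^{(j)}$ has codimension at most $r$, and on it \eqref{eq:cone} gives $\|U^{(j)}x\|\le q\|x\|$. Hence $\sigma_{r+1}(P^{(j)})\le q^2$. As $M^{(j)}$ has rank $r$, the first claim follows.

For the second claim, apply Lemma~\ref{lem:rip} to $\Delta$. Each $\Delta^{(j)}$ has rank at most $d+r\le2d$. So at most $d/r$ terms with $i\ge1$ are nonzero, and each is at most $q^2$.

For the third, note that $NS^*=\Pi_\perp PV=-\Pi_\perp\Delta V$. Taking $x=N^*w$ in \eqref{eq:cone} and maximizing over unit vectors $w$ gives
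\[
\|N\|^2\le\|\Delta V\|+q\|N\|\le\|\Delta V\|+\tfrac12q^2+\tfrac12\|N\|^2 .
\]
Thus $\|N\|^2\le2\|\Delta V\|+q^2$. Now use $\Delta=\Delta\Pi+\Pi\Delta\Pi_\perp-NN^*$.
\end{proof}

The next lemma shows that the condition holds along the whole trajectory.

\begin{lem}\label{lem:cone}
Suppose that $\|U_0\|\le a$. Then for $0\le t\le\that$:
\begin{enumerate}
\item[(i)] $\|U_t\|\le\min\{2,\ a(1+2\mu)^t\}$;
\item[(ii)] $U_t$ satisfies the cone condition with slack $q_t$;
\item[(iii)] $\|\Delta_t\|\le4$, $\|D_t\|\le5$ and $\|F_t\|\le\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
Claims (i) and (ii) hold at $t=0$. Assume them at time $t$. Since $M$ and $P$ are positive semidefinite, $\|\Delta\|\le4$. Lemma~\ref{lem:static} and \eqref{eq:q} give $\|E\|\le5\eta$. Hence $\|D\|\le5$ and $\|F\|\le5\eta+20\mu\le\eps$, which is (iii).

The function $u\mapsto u/(1+\mu u^2)$ increases on $[0,2]$, so \eqref{eq:key} gives
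\[
\|U_+\|\le\frac{(1+2\mu)\|U\|}{1+\mu\|U\|^2}\le\min\{2,\ (1+2\mu)\|U\|\}.
\]
This is (i) at time $t+1$. For (ii), use \eqref{eq:two} with $\|Ux\|\le\|Sx\|+\|Nx\|$, and then $\lambda\ge4\eps$:
\begin{align*}
\|N_+x_+\|-\|S_+x_+\|&\le(1+2\mu\eps)\|Nx\|-(1+\mu\lambda-2\mu\eps)\|Sx\|\\
&\le(1+2\mu\eps)\bigl(\|Nx\|-\|Sx\|\bigr)\le(1+2\mu\eps)\,q\|x\|\le q_+\|x_+\|.
\end{align*}
Every vector is of the form $x_+$, so the induction is complete.
\end{proof}

\section{Analysis of the Spectral Stage}\label{app:spectral}

We show that the signal catches up with the slack. This is the only step that uses randomness.

\begin{lem}\label{lem:spectral}
Let $t_0=\lceil2\ln(2h)/(\mu\lambda)\rceil$. Then $t_0\le\tau$, and with probability at least $1-3ke^{-R/288}$ we have $\|U_0\|\le a$ and $s_{t_0}\ge q_{t_0}$.
\end{lem}

\begin{proof}
The bound $t_0\le\tau$ follows from \eqref{eq:params}. Let $G=I+\mu\oA^*\oA(M)$. Lemma~\ref{lem:rip} gives $\|\oA^*\oA(M)-M\|\le\eta$, so $G$ is positive definite and $\|G\|\le g:=1+2\mu$. For a unit vector $v$ in the range of $V$, Jensen's inequality gives
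\[
\|G^{t_0}v\|\ge v^*G^{t_0}v\ge(v^*Gv)^{t_0}\ge\bigl(1+\mu(\lambda-\eta)\bigr)^{t_0}\ge e^{\mu(\lambda/2+2\eps)t_0}\ge 2h\,q_{t_0}/a .
\]
Apply Lemma~\ref{lem:gauss} to the deterministic tensor $Y=G^{t_0}V$, noting that $\alpha\sqrt k/15=a/h$. With the stated probability,
\[
\|U_0\|\le a\qquad\text{and}\qquad\smin(V^*G^{t_0}U_0)\ge2q_{t_0}.
\]

It remains to compare $U_{t_0}$ with $G^{t_0}U_0$. We have $U_{t+1}=GU_t-\mu\oA^*\oA(P_t)U_t$. Since $P_t$ has tubal rank at most $d$, Lemma~\ref{lem:rip} gives $\|\oA^*\oA(P_t)\|\le2d\|U_t\|^2$. By Lemma~\ref{lem:cone}(i),
\[
\|U_{t_0}-G^{t_0}U_0\|\le\sum_{t<t_0}g^{t_0-1-t}\cdot2\mu d\,a^3g^{3t}\le d\,a^3g^{3t_0}\le a .
\]
The last step uses $g^{3t_0}\le e^{6\mu}(2h)^{12\kappa^2}\le(2h)^{14\kappa^2}$ and \eqref{eq:params}. Hence $s_{t_0}\ge2q_{t_0}-a\ge q_{t_0}$.
\end{proof}

\section{Analysis of the Convergence Stage}\label{app:convergence}

In this appendix we work on the event of Lemma~\ref{lem:spectral}. First the signal grows to its final order of magnitude.

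\begin{lem}\label{lem:signal}
For $4\tau\le t\le\that$ we have $s_t^2\ge\lambda/16$.
\end{lem}

\begin{proof}
Consider a time $t<\that$ with $s\ge q$, and let $x\in(\ker S)^\perp$. Then $\|x\|\le\|Sx\|/s$. The cone condition gives $\|Nx\|\le2\|Sx\|$, so $\|Ux\|^2\le5\|Sx\|^2$. By \eqref{eq:two} and the definition of $x_+$,
\begin{align*}
\|S_+x_+\|^2&\ge(1+\mu\lambda-3\mu\eps)^2\|Sx\|^2\ge(1+\mu\lambda)\|Sx\|^2,\\
\|x_+\|^2&\le\|x\|^2+(2\mu+4\mu^2)\|Ux\|^2\le(s^{-2}+15\mu)\|Sx\|^2 .
\end{align*}
These vectors $x_+$ fill a subspace of dimension $rk$, so the max--min characterization of singular values gives
\begin{equation}\label{eq:srec}
s_+^{-2}\le\frac{s^{-2}+15\mu}{1+\mu\lambda}.
\end{equation}
By \eqref{eq:q}, the right side is at most $q^{-2}e^{15\mu q^2-2\mu\lambda/3}\le q^{-2}e^{-4\mu\eps}=q_+^{-2}$. So the inequality $s\ge q$ persists from time $t_0$ on, and we may iterate \eqref{eq:srec}:
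\[
s_t^{-2}\le15/\lambda+a^{-2}(1+\mu\lambda)^{-(t-t_0)}.
\]
For $t\ge4\tau$ we have $t-t_0\ge3\tau$, so the last term is at most $a^{-2}e^{-2\mu\lambda\tau}\le1\le1/\lambda$.
\end{proof}

Then the residual contracts.

\begin{lem}\label{lem:contract}
We have $\|\Delta_{\that}V\|\le7\,\frac dr\,a^{2-\theta}$.
\end{lem}

\begin{proof}
Let $K=\Pi+\sqrt2\,\Pi_\perp$ and $Z_t=K\Delta_tV$. Then $\|\Delta_tV\|\le\|Z_t\|\le6$. Fix $4\tau\le t<\that$. Expanding $P_+=(I+\mu D)P(I+\mu D)$ gives
\[
\Delta_+=\Delta-\mu(\Delta P+P\Delta)-\mu\Xi,\qquad \Xi=EP+PE+\mu DPD .
\]
Since $\Pi_\perp\Delta=-\Pi_\perp P$, we have $\Delta\Pi_\perp P=P\Pi_\perp\Delta$. Inserting $I=VV^*+\Pi_\perp$ between $\Delta$ and $P$, and using $K^2=I+\Pi_\perp$, we obtain
\[
(\Delta P+P\Delta)V=\Delta V\,SS^*+PK^2\Delta V .
\]
Consequently
\[
Z_+=\bigl(\tfrac12I-\mu KPK\bigr)Z+Z\bigl(\tfrac12I-\mu SS^*\bigr)-\mu K\Xi V .
\]
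Here $0\preceq KPK\preceq8I$, and $\frac\lambda{16}I\preceq SS^*\preceq4I$ by Lemma~\ref{lem:signal}. So the first two terms together have norm at most $(1-\mu\lambda/16)\|Z\|$.

For the last term, put $\rho=\|\Delta\|+\frac drq^2$. Lemma~\ref{lem:static} gives $\|E\|\le\eta\rho$, hence $\|D\|\le2\rho$, and also $\rho\le4\|Z\|+2\frac drq^2$. As $\|D\|\|P\|\le20$,
\[
\|K\Xi V\|\le\sqrt2\,(8\eta+40\mu)\rho\le3\eps\rho\le\frac\lambda{32}\Bigl(\|Z\|+\frac dr\,a^{2-\theta}\Bigr).
\]
Thus
\[
\|Z_+\|\le\Bigl(1-\frac{\mu\lambda}{32}\Bigr)\|Z\|+\frac{\mu\lambda}{32}\cdot\frac dr\,a^{2-\theta}.
\]
After $64\tau$ steps, $\|Z_{\that}\|\le6e^{-2\mu\lambda\tau}+\frac dra^{2-\theta}\le7\frac dra^{2-\theta}$.
\end{proof}

\section{Proof of Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:spectral}, at time $\that$. Lemmas~\ref{lem:static} and~\ref{lem:contract} and \eqref{eq:q} give $\|\Delta\|\le29\frac dra^{2-\theta}$. Apart from its $2r$ largest singular values, each slice of $\Delta$ has at most $d$ nonzero ones, and these are at most $a^{2-\theta}$. Hence
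\[
\|\Delta\|_F^2\le\Bigl(2r\cdot29^2\,\frac{d^2}{r^2}+d\Bigr)a^{2(2-\theta)}\le42^2\,\frac{d^2}{r}\,a^{2(2-\theta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Again let $\|X\|=1$, and write $\beta$ for the right side of \eqref{eq:error}. Theorem~\ref{thm:main} applies with $\theta=1/16$. Since $a\le1/d$ and $d\le2r(d-r)$,
\[
\frac d{\sqrt r}\,a^{31/16}\le\frac{d^{3/8}}{\sqrt r}\,a^{21/16}\lesssim(d-r)^{3/8}a^{21/16}\lesssim\beta .
\]
So \eqref{eq:error} holds at time $\that\le136\ln(1/a)/(\mu\lambda)$.

The argument of the logarithm in \eqref{eq:time} is at least $\Lambda=\max\{1,r/(k(d-r))\}/(k\alpha)$. If $\beta<\sqrt r$, then $1/\alpha\ge k^{61/42}((d-r)/r)^{2/7}$. Using $\max\{1,x\}\ge x^{2/7}$, we get $\Lambda\ge k^{1/6}$. Therefore $1/a\le\sqrt k\,\Lambda\le\Lambda^4$, and $t=\that$ satisfies \eqref{eq:time}. If $\beta\ge\sqrt r$, then $t=0$ suffices, because $\|\Delta_0\|_F\le\sqrt r+\sqrt d\,a^2\le2\beta$ on the same event.

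Finally, with a minimum in place of the maximum, the argument of the logarithm is at least $1/(k^2d\alpha)$. If $\alpha\le1/(k^4d^2)$, this is at least $\alpha^{-1/2}\ge a^{-1/2}$, so $t=\that$ satisfies that bound as well.
\end{proof}

\section{Restricted Isometry Property}\label{app:rip}

The following estimate combines the usual polarization argument \cite{candes2011} with a grouping of eigenvalues. Singular values with index above $n$ are taken to be zero.

\begin{lem}\label{lem:rip}
If $\oA$ satisfies $\mathrm{RIP}(2r+1,\delta)$ and $\eta=\delta\sqrt{2kr}$, then every symmetric tensor satisfies
\[
\|\oA^*\oA(Z)-Z\|\le\eta\sum_{i\ge0}\max_j\sigma_{2ri+1}(Z^{(j)}).
\]
\end{lem}

\begin{proof}
First let $Z$ have tubal rank at most $2r$, and put $E=\oA^*\oA(Z)-Z$. If $Y$ is symmetric of tubal rank one, then
\[
|\langle E,Y\rangle|\le\delta\|Z\|_F\|Y\|_F .
\]
Indeed, we may scale $Z$ and $Y$ to unit norm, apply the RIP to $Z+Y$ and $Z-Y$, and subtract.

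Choose a slice $j$ and a unit eigenvector $v$ of $E^{(j)}$ with $|v^*E^{(j)}v|=\|E\|$, taking $v$ real if the slice is self-conjugate. Let $Y$ have $vv^*$ in slice $j$, its complex conjugate in the paired slice, and zeros elsewhere. If $p\in\{1,2\}$ is the number of nonzero slices, then $|\langle E,Y\rangle|=p\|E\|/k$ and $\|Y\|_F=\sqrt{p/k}$. Hence $\|E\|\le\delta\sqrt k\,\|Z\|_F\le\eta\|Z\|$.

For general $Z$, diagonalize each slice, with conjugate eigenbases in paired slices and real ones in self-conjugate slices. Order the eigenvalues by decreasing modulus and cut them into groups of $2r$. This writes $Z=\sum_{i\ge0}Z_i$ with $Z_i$ symmetric, of tubal rank at most $2r$, and $\|Z_i\|=\max_j\sigma_{2ri+1}(Z^{(j)})$. Apply the first case to each $Z_i$.
\end{proof}

\section{Random Tubal Tensors}\label{app:random}

We use the following result \cite[Theorem II.13]{davidson2001}. If $\Gamma\in\R^{p\times q}$ has independent $\mathcal N(0,1)$ entries, $p\ge q$ and $u>0$, then each of the events
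\begin{equation}\label{eq:ds}
\|\Gamma\|\ge\sqrt p+\sqrt q+u,\qquad \sigma_q(\Gamma)\le\sqrt p-\sqrt q-u
\end{equation}
has probability at most $e^{-u^2/2}$. As in \cite{karnik2024}, complex slices are handled through their real and imaginary parts.

\begin{lem}\label{lem:gauss}
Let $R\ge3r$ and fix $\tY\in\R^{n\times r\times k}$. With probability at least $1-3ke^{-R/288}$,
\[
\|U_0\|\le3\alpha\sqrt{kn/d}\qquad\text{and}\qquad\smin(Y^*U_0)\ge\frac{\alpha\sqrt k}{15}\,\smin(Y).
\]
\end{lem}

\begin{proof}
Fix $j$ and write $U_0^{(j)}=\alpha\sqrt{k/R}\;\Gamma$. If the slice is self-conjugate, $\Gamma$ is a real standard Gaussian matrix. Otherwise $\Gamma=(\Gamma_1+\mathrm i\Gamma_2)/\sqrt2$ with independent real standard Gaussian matrices $\Gamma_1,\Gamma_2$. Take $u=\sqrt R/12$. Outside at most two events of the form \eqref{eq:ds},
\[
\|\Gamma\|\le\sqrt2\,(\sqrt n+\sqrt R+u)\le3\sqrt{\max\{n,R\}}=3\sqrt{Rn/d}.
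\]

Next write $Y^{(j)}=QB$, where $Q$ has $r$ orthonormal columns and is real if the slice is self-conjugate. Then $\smin(\Gamma^*Y^{(j)})\ge\smin(\Gamma^*Q)\,\smin(Y)$, and $\Gamma^*Q$ is an $R\times r$ Gaussian matrix of the same kind as $\Gamma$. In the complex case write $\Gamma^*Q=(H_1+\mathrm iH_2)/\sqrt2$. For real $x,y$, the real part of $\Gamma^*Q(x+\mathrm iy)$ is $(H_1x-H_2y)/\sqrt2$, so $\smin(\Gamma^*Q)\ge\smin([H_1,\,-H_2])/\sqrt2$. In both the real and the complex case, outside one more event of the form \eqref{eq:ds},
\[
\smin(\Gamma^*Q)\ge(\sqrt R-\sqrt{2r}-u)/\sqrt2\ge\sqrt R/15 .
\]
A union bound over the $k$ slices finishes the proof.
\end{proof}

\section{Necessity of the Dependence on the Tube Length}\label{app:counter}

In the example, the residuals of all $kr$ signal directions add up to drive one spurious direction. That direction grows as fast as the signal and afterwards decays slowly.

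\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{The instance.} Let every slice $X^{(j)}$ consist of the first $r$ columns of $I_n$, so that $M=\Pi$. Let $W^{(1)}=e_ne_n^\top$ and $W^{(j)}=0$ for $j\ne1$. Then $\|M\|_F^2=r$, $\|W\|_F^2=1/k$ and $\langle M,W\rangle=0$. The self-adjoint map
\[
Z\mapsto Z+\tfrac1r\bigl(\langle M,Z\rangle W+\langle W,Z\rangle M\bigr)
\]
on $S^{n\times n\times k}$ has eigenvalues $1$ and $1\pm(kr)^{-1/2}$. Let $\oA$ be its positive square root, written in orthonormal coordinates. Then $\oA$ satisfies the RIP of every rank with $\delta=(kr)^{-1/2}$.

Define $S$, $P$, $\Delta$ and $D$ as in Appendix~\ref{app:notation}. Put $y=\tr(SS^*)/(kr)$, $p=e_n^\top P^{(1)}e_n$ and $\gamma=1-p/(kr)$. Then
\[
D=\gamma\Pi+(1-y)W-P,\qquad S_+=S(I+\mu H),\qquad\text{where } H=\gamma I-U^*U .
\]
If $\|U\|^2\le2$, then $|\gamma|\le1$ and $|1-y|\le1$, so $\|U_+\|\le\|U\|(1+\mu-\mu\|U\|^2)\le\sqrt2$. By induction, $\|U\|^2\le2$ and $\|D\|,\|H\|\le3$ at all times.

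\emph{The signal.} We have $\tr(SU^*US^*)\ge\tr((SS^*)^2)\ge kr\,y^2$ and $\gamma\le1$. Therefore
\begin{equation}\label{eq:y}
y_+\le y\bigl(1+2\mu(1-y)+9\mu^2\bigr).
\end{equation}

\emph{The spurious direction.} In this paragraph every matrix stands for its first slice, which is real. For almost every $U_0$ the matrix $P_0$ is invertible, and then so is every $P_t$. Let $z=\det P/\det(SS^\top)$. This is the squared distance from the last row of $U$ to the row space of $S$. If the columns of $Q$ are an orthonormal basis of that space, then
\[
0<z=\tr P-\tr(Q^\top U^\top UQ)\le p .
\]
Using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, and $\ln\det B\le\tr(B-I)$ for $B\succ0$, we get
\begin{align*}
\ln\frac{\det P_+}{\det P}&=2\ln\det(I+\mu D)\ge2\mu\,(r\gamma+1-y-\tr P)-18n\mu^2,\\
\ln\frac{\det(S_+S_+^\top)}{\det(SS^\top)}&=\ln\det\bigl(Q^\top(I+\mu H)^2Q\bigr)\le2\mu\,(r\gamma-\tr P+z)+9r\mu^2 .
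\end{align*}
Subtracting gives
\begin{equation}\label{eq:z}
\ln(z_+/z)\ge2\mu(1-y-z)-(18n+9r)\mu^2 .
\end{equation}

\emph{Comparison.} Let $\xi=y/z$, which does not change when $U$ is rescaled. By \eqref{eq:y}, \eqref{eq:z} and $y,z\le2$,
\[
\xi_+\le e^{27n\mu^2}\xi\,e^{2\mu z}\le e^{27n\mu^2}\xi\,(1+4\mu z)\le e^{27n\mu^2}(\xi+8\mu).
\]
Hence $\xi_t\le e^{27n\mu^2t}(\xi_0+8\mu t)$. Finally, $z\le p\le\|\Delta\|$ and $1-y=\tr(V^*\Delta V)/(kr)\le\|\Delta\|$. Thus
\[
1=(1-y)+\xi z\le(1+\xi)\|\Delta\|,
\]
and the claim follows.
\end{proof}

\end{document}
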